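# A One-Inequality Proof of the Power-Law for Membership Inference Vulnerability

Claude

*Autonomous unpublished manuscript*

## Abstract

Tobaben et al. showed that, in a Gaussian model of fine-tuning, the advantage of the likelihood ratio attack at a fixed false positive rate decays as $1/\sqrt S$, where $S$ is the number of examples per class. Their proof equates two unequal variances, computes the ROC curve, and expands it in Hermite polynomials. We replace all three steps by applying $e^w\ge 1+w$ to the likelihood ratio. The proof is self-contained and uses neither an ROC formula nor a Taylor expansion. It works with the true variances and gives an explicit error bound for every $S\ge2$.

## 1 Introduction

A membership inference attack (MIA; Shokri et al., 2017) tests whether a given example was used to train a model. Its success is commonly measured by the true positive rate (TPR) at a fixed false positive rate (FPR). For the likelihood ratio attack (LiRA; Carlini et al., 2022) on a class-mean classifier, the main theorem of Tobaben et al. (2025, Theorem 2) is the power-law

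$$\log(\mathrm{TPR}-\mathrm{FPR})=-\tfrac12\log S+\beta+O(1/\sqrt S),$$

with an explicit intercept $\beta$ that depends on the target example and the FPR.

In this paper, we prove that theorem without finding the attack's threshold or its rejection region. The inequality $e^w\ge1+w$ bounds the likelihood ratio from below by a linear function of the score, up to an error of mean $O(1/S)$. The likelihood ratio and the linear function both have mean one, so this one-sided bound controls every test from both sides. For a linear function, the best test is a half-line and its advantage is an elementary integral.

**Related work** The only earlier proof we know is that of Tobaben et al. (2025). It assumes that the score has the same variance with and without the target, which in their model holds only in the limit. The ROC curve it then derives is the classical one for a Gaussian shift (see Dong et al., 2022). For attacks on empirical means, Leemann et al. (2023) give a trade-off curve in terms of noncentral chi-squared distributions, and Azize and Basu (2025) find the high-dimensional limit by an Edgeworth expansion. Michel et al. (2026) compute the exact likelihood ratio for a Gaussian mean, of which our Equation (A3) is the one-dimensional case, and express both error rates through the threshold.

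Our tools are classical. Linearizing a likelihood ratio is the idea behind locally most powerful tests (Lehmann and Romano, 2005). The bound $L\ge1+\log L$ is the usual proof of Gibbs' inequality. Passing to complements to make a one-sided bound two-sided is the device of Scheffé (1947). Our contribution is to combine them into a short proof of the power-law.

**List of contributions**

1. *A simpler proof:* We derive the per-example power-law from one pointwise inequality (Lemma 1 and Theorem 2).
2. *No shared-scale assumption:* The argument applies to the true score distributions. It applies equally to the equal-variance approximation, so the theorem is proved under both readings.
3. *An explicit remainder:* The error bound can be averaged over targets, which gives the average-case power-law with a rate (Corollary 4).

## 2 Background

**Notation** We write $C$ for the number of classes and $S$ for the number of examples per class. The variable $Z$ is standard normal, with law $P$, density $\phi$ and distribution function $\Phi$. For a Borel set $A$, put $\mathbb E[f;A]=\int_A f\,dP$. Throughout, $\alpha\in(0,1)$ is the FPR and $z=\Phi^{-1}(\alpha)$.

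**Likelihood ratio attack** LiRA observes a real score of the target example. It fits one normal distribution to the scores of shadow models trained with the target (IN) and another to those trained without it (OUT). It declares membership when the ratio of the fitted densities is at least a threshold $\tau$. With infinitely many shadow models the fitted means and variances are exact. For Gaussian scores, LiRA therefore thresholds the true likelihood ratio. We choose $\tau$ so that the FPR equals $\alpha$.

**Neyman–Pearson lemma** (Neyman and Pearson, 1933) If $f$ is integrable and $B=\{f\ge c\}$, then

$$\mathbb E[f;A]\le \mathbb E[f;B]\qquad\text{whenever }P(A)=P(B).\tag{1}$$

To see this, integrate $(f-c)(\mathbf 1_B-\mathbf 1_A)\ge0$.

## 3 Theoretical analysis

We first show that a linear lower bound on the likelihood ratio determines the vulnerability. We then apply this to the simplified model of Tobaben et al. and average over targets.

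### 3.1 Per-example MIA vulnerability

Standardize the score so that its OUT law is $P$. Let $Q$ be its IN law and $L=dQ/dP$ the likelihood ratio.

**Lemma 1** (Vulnerability from a linear lower bound). *Suppose that, for some $\lambda\in\mathbb R$ and some $P$-integrable $q\ge0$,*

$$L(u)\ge 1+\lambda u-q(u)\qquad\text{for all }u\in\mathbb R .$$

*If $P(L\ge\tau)=\alpha$, then $\mathrm{TPR}=Q(L\ge\tau)$ satisfies*

$$\bigl|\,\mathrm{TPR}-\alpha-|\lambda|\,\phi(z)\,\bigr|\le \mathbb E\,q(Z).$$

*Proof.* See Appendix A.1. ∎

### 3.2 The power-law in the simplified model

The model of Tobaben et al. (2025, Section 3.4) is as follows.

1. Examples of class $c$ are drawn from $\mathcal N(\boldsymbol m_c,\Sigma)$ on $\mathbb R^d$. Their class means are orthonormal, but we do not need this.
2. Training computes the empirical mean $\hat{\boldsymbol m}_c$ of $S$ independent examples of each class.
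3. The score of a target $(\boldsymbol x,y)$ is $t_{\boldsymbol x}=\langle \boldsymbol x,\hat{\boldsymbol m}_y\rangle$. Under IN, one of the $S$ examples of class $y$ is replaced by $\boldsymbol x$.

As in their proof, each class has exactly $S$ training examples, and probabilities are over the draw of the training set. Their description passes through a pool of $2S$ examples per class. A class-balanced random subsample of that pool has the law in item 2.

Write $\boldsymbol m_{\boldsymbol x}$ for the true mean of class $y$. Assume $\boldsymbol x^T\Sigma\boldsymbol x>0$, and put

$$a=a(\boldsymbol x)=\frac{\langle \boldsymbol x,\boldsymbol x-\boldsymbol m_{\boldsymbol x}\rangle}{\sqrt{\boldsymbol x^T\Sigma\boldsymbol x}}.$$

The IN variance of $t_{\boldsymbol x}$ is $1-1/S$ times its OUT variance. By the *shared-scale approximation* we mean replacing the IN variance by the OUT variance, as Tobaben et al. do.

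**Theorem 2** (Per-example power-law). *Let $C$ be arbitrary and $S\ge2$, and fix a target $(\boldsymbol x,y)$. With infinitely many shadow models, LiRA at FPR $\alpha$ satisfies*

$$\left|\,\mathrm{TPR}(\boldsymbol x)-\alpha-\frac{\sqrt S}{S-1}\,|a|\,\phi(z)\right|\le\frac{1+a^2}{2(S-1)}.\tag{2}$$

*Consequently, if $a\neq0$,*

$$\log(\mathrm{TPR}(\boldsymbol x)-\alpha)=-\frac12\log S-\frac12\Phi^{-1}(\alpha)^2+\log\frac{|\langle \boldsymbol x,\boldsymbol x-\boldsymbol m_{\boldsymbol x}\rangle|}{\sqrt{\boldsymbol x^T\Sigma\boldsymbol x}\,\sqrt{2\pi}}+\log(1+\xi(S)),\tag{3}$$

*where $\xi(S)=O(1/\sqrt S)$ for fixed $\boldsymbol x$ and $\alpha$. Equation (3), with the same order for $\xi$, also holds under the shared-scale approximation.*

*Proof.* See Appendix A.2. ∎

Equation (3) is Theorem 2 of Tobaben et al. The conditions $\boldsymbol x^T\Sigma\boldsymbol x>0$, $a\ne0$ and $0<\alpha<1$ are those under which its terms are finite. Their large-$S$ approximation is (3) without the last term, which tends to zero. The bound (2) also covers the worst case, since it is uniform over all targets with $|a|$ bounded.

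**Remark 3.** The estimate behind Lemma 1, Equation (A1), holds for each test separately. Hence (2) also holds for the test that thresholds the score in the direction of the sign of $a$. This covers an attacker who fits one common variance to the true model, and it covers offline LiRA when $a>0$.

Now draw the target from the data distribution. Following Tobaben et al., attack every target at the same FPR $\alpha$, and let $\overline{\mathrm{TPR}}=\mathbb E\,\mathrm{TPR}(\boldsymbol x)$.

**Corollary 4** (Average-case power-law). *If $\Sigma\ne0$, then $0<\mathbb E|a|<\infty$ and*

$$\log(\overline{\mathrm{TPR}}-\alpha)=-\frac12\log S-\frac12\Phi^{-1}(\alpha)^2+\log\frac{\mathbb E|a|}{\sqrt{2\pi}}+O(1/\sqrt S).$$

*Proof.* See Appendix A.3. ∎

## 4 Discussion

The proof shows where each part of the power-law comes from. The factor $|a|/\sqrt S$ is, to leading order, the absolute slope of the log-likelihood ratio. The factor $\phi(z)$ is the largest first moment of a set of Gaussian measure $\alpha$. Everything else, including the difference between the variances, is absorbed by $q$.

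The original proof can also be shortened by quoting the Gaussian ROC formula and applying Taylor's theorem with remainder. That shortcut is brief, but it treats only the shared-scale approximation. In the model itself the rejection region of LiRA is a bounded interval, the quoted formula does not apply, and a further comparison argument is needed. Lemma 1 needs neither the formula nor the comparison, because it never looks at the shape of the region.

**Limitations** Like the original theorem, (3) concerns a fixed FPR. The error in (2) is additive, so our bound on $\xi$ contains a factor $1/\phi(z)$ and is weak at very small FPR unless $S$ is large. We do not treat the RMIA results in the appendix of Tobaben et al. Nor do we treat rates conditional on one finite pool of examples, which changes the variances (Jälkö et al., 2026).

## References

A. Azize and D. Basu. Some targets are harder to identify than others: Quantifying the target-dependent membership leakage. *AISTATS*, 2025. arXiv:2402.10065.

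N. Carlini, S. Chien, M. Nasr, S. Song, A. Terzis, and F. Tramèr. Membership inference attacks from first principles. *IEEE Symposium on Security and Privacy*, 2022.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84, 2022.

J. Jälkö, G. Pradhan, O. Räisä, and A. Honkela. On reliability of membership inference vulnerability evaluation. arXiv:2605.25819, 2026.

T. Leemann, M. Pawelczyk, and G. Kasneci. Gaussian membership inference privacy. *NeurIPS*, 2023. arXiv:2306.07273.

E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

T. Michel, D. Basu, and E. Kaufmann. Sequential membership inference attacks. arXiv:2602.16596, 2026.

J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231, 1933.

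H. Scheffé. A useful convergence theorem for probability distributions. *Annals of Mathematical Statistics*, 18, 1947.

R. Shokri, M. Stronati, C. Song, and V. Shmatikov. Membership inference attacks against machine learning models. *IEEE Symposium on Security and Privacy*, 2017.

M. Tobaben, H. Ito, J. Jälkö, Y. He, and A. Honkela. Impact of dataset properties on membership inference vulnerability of deep transfer learning. *NeurIPS*, 2025. arXiv:2402.06674.

---

# Supplementary Material

## A Details of Section 3

### A.1 Proof of Lemma 1

The function $R(u)=L(u)-1-\lambda u$ has mean zero under $P$ and satisfies $R\ge-q$. So for every Borel set $A$,

$$-\mathbb E\,q(Z)\le\mathbb E[R;A]=-\mathbb E[R;A^c]\le\mathbb E\,q(Z).$$

When $P(A)=\alpha$, this says

$$\bigl|\,(Q(A)-\alpha)-\mathbb E[\lambda Z;A]\,\bigr|\le\mathbb E\,q(Z).\tag{A1}$$

Maximize each of the two terms over such $A$, using (1). The first has maximum $\mathrm{TPR}-\alpha$. The second is maximized on a half-line, with value

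$$|\lambda|\int_{-z}^\infty u\,\phi(u)\,du=|\lambda|\,\phi(z).$$

By (A1), the two maxima differ by at most $\mathbb E\,q(Z)$. ∎

### A.2 Proof of Theorem 2

Let $\boldsymbol X_1,\dots,\boldsymbol X_S$ be the training examples of class $y$, and put $G_i=\langle\boldsymbol x,\boldsymbol X_i-\boldsymbol m_{\boldsymbol x}\rangle/\sqrt{\boldsymbol x^T\Sigma\boldsymbol x}$. The standardized score

$$\frac{\sqrt S\,\bigl(t_{\boldsymbol x}-\langle\boldsymbol x,\boldsymbol m_{\boldsymbol x}\rangle\bigr)}{\sqrt{\boldsymbol x^T\Sigma\boldsymbol x}}=\frac{G_1+\dots+G_S}{\sqrt S}$$

is an invertible affine function of $t_{\boldsymbol x}$, so it gives the same likelihood ratio test. Under OUT the $G_i$ are independent standard normals. Under IN one of them is replaced by $a$. The two laws are therefore

$$P=\mathcal N(0,1),\qquad Q=\mathcal N\bigl(a/\sqrt S,\;1-1/S\bigr).\tag{A2}$$

Dividing their densities and using $e^w\ge1+w$ gives

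$$L(u)=\sqrt{\frac S{S-1}}\,\exp\!\left(\frac{\sqrt S\,a}{S-1}\,u-\frac{u^2+a^2}{2(S-1)}\right)\;\ge\;1+\underbrace{\frac{\sqrt S\,a}{S-1}}_{\lambda}\,u-\underbrace{\frac{u^2+a^2}{2(S-1)}}_{q(u)}.\tag{A3}$$

Since $\mathbb E\,q(Z)=(1+a^2)/(2(S-1))$, Lemma 1 gives (2).

For $a\ne0$, define $\xi(S)$ by

$$\mathrm{TPR}(\boldsymbol x)-\alpha=\frac{|a|\,\phi(z)}{\sqrt S}\,\bigl(1+\xi(S)\bigr).$$

Taking logarithms gives (3), and (2) gives

$$|\xi(S)|\le\frac1{S-1}+\frac{\sqrt S}{S-1}\cdot\frac{1+a^2}{2|a|\,\phi(z)}=O(1/\sqrt S).$$

Under the shared-scale approximation, $Q=\mathcal N(a/\sqrt S,1)$ and $L(u)=\exp\bigl(au/\sqrt S-a^2/(2S)\bigr)$. The same argument, with $\lambda=a/\sqrt S$ and $q=a^2/(2S)$, gives $|\xi(S)|\le|a|/(2\phi(z)\sqrt S)$.

Finally, we check that the threshold and the logarithm exist for every $S\ge2$. In both cases $\log L$ is a nonconstant polynomial, so $L(Z)$ has no atoms and some $\tau$ satisfies $P(L\ge\tau)=\alpha$. Then $(L-\tau)(\mathbf 1_{\{L\ge\tau\}}-\alpha)$ is positive almost surely, so its mean, which is $\mathrm{TPR}(\boldsymbol x)-\alpha$, is positive. ∎

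### A.3 Proof of Corollary 4

Given $y$, write $\boldsymbol x=\boldsymbol m_{\boldsymbol x}+\Sigma^{1/2}\boldsymbol g$ with $\boldsymbol g\sim\mathcal N(0,I_d)$. Since $\Sigma\ne0$, both $\boldsymbol x^T\Sigma\boldsymbol x$ and $\langle\boldsymbol x,\boldsymbol x-\boldsymbol m_{\boldsymbol x}\rangle$ are nonzero polynomials in $\boldsymbol g$. So $a$ is almost surely defined and nonzero. By Cauchy–Schwarz,

$$|a|=\frac{|\langle\Sigma^{1/2}\boldsymbol x,\boldsymbol g\rangle|}{\|\Sigma^{1/2}\boldsymbol x\|}\le\|\boldsymbol g\|,$$

so $\mathbb E\,a^2\le d$ and $0<\mathbb E|a|<\infty$. Averaging (2) yields

$$\left|\,\overline{\mathrm{TPR}}-\alpha-\frac{\sqrt S}{S-1}\,\phi(z)\,\mathbb E|a|\,\right|\le\frac{1+d}{2(S-1)}.$$

Divide by $\phi(z)\,\mathbb E|a|/\sqrt S$ and take logarithms, as in Appendix A.2. ∎
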